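\documentclass[twocolumn,prl]{revtex4}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\eps}{\varepsilon}
\newcommand{\Pre}{\mathrm{Pre}}

\begin{document}

\title{Stability of Firing Patterns without Ordering the Pulses}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Denker \textit{et al.} showed that periodic firing patterns in heterogeneous networks of pulse-coupled oscillators with delay are stable if the coupling is inhibitory and the interaction function concave, or the coupling excitatory and the function convex. In these patterns each oscillator fires once per period and receives all its inputs, below threshold, before it fires again. We give a short proof that neither orders the pulses nor linearizes. Once the received input is subtracted from its potential, an oscillator covers the same distance in every cycle, and a pulse can only speed it up. Hence the largest timing error cannot grow. This holds for all perturbations that keep the cycle structure, even if they change the order of arrivals. If the curvature is strict and some oscillator can reach all others, the same comparison shows that a subthreshold synchronous state continues to an attracting pattern under weak disorder.
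\end{abstract}

\maketitle

Networks of units that interact by pulses can keep precise relative timings although their wiring is irregular. Oscillators with delayed pulse coupling \cite{ms} are a standard setting in which to ask why such timings survive perturbations. For homogeneous inhibitory networks, the stability of synchrony was derived from a family of matrices, one for each rank order of the perturbation \cite{twg,tw}. Denker, Timme, Diesmann, Wolf and Geisel \cite{denker} found that heterogeneous couplings turn synchrony into periodic firing patterns. They proved these patterns linearly stable by sorting the inputs of each oscillator, composing the phase jumps, and computing the derivative of the result. Jahnke, Memmesheimer and Timme \cite{jmt} and Memmesheimer and Timme \cite{mt10} obtained nonlinear stability for a wider class of spike sequences, provided that these are non-degenerate. All these proofs follow the dynamics one event at a time and depend on the order of the events.

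In this Letter we prove the stability theorem of Ref.~\cite{denker} by comparing two whole cycles at once. A change of variable removes the jumps, after which the theorem follows from the sign of one derivative. The proof covers both of the sign combinations in that theorem and any connectivity. It gives the nonlinear bound directly, and patterns with simultaneous firings need no separate estimate. Afterwards we use the same comparison to obtain existence statements for patterns, under additional assumptions given below. The stability proof does not depend on them.

We use the model of Ref.~\cite{denker}. Each of $N$ oscillators has a phase with $\mathrm{d}\phi_i/\mathrm{d}t=1$. At $\phi_i=1$ it fires and is reset to $0$. Oscillator $i$ has a nonempty set $\Pre(i)$ of senders. A time $\tau>0$ after $j\in\Pre(i)$ has fired, the potential $V_i=U(\phi_i)$ jumps by $\eps_{ij}$, and simultaneous jumps add. The interaction function $U$ is continuously differentiable with $U'>0$ on an interval $(a,1]$, $-\infty\le a<0$, in which all phases are understood to stay. By rescaling we take $U(0)=0$ and $U(1)=1$. Between events,
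\begin{equation}
\mathrm{d}V_i/\mathrm{d}t=f(V_i),\qquad f:=U'\circ U^{-1}>0 .
\end{equation}
Throughout we assume that
\begin{equation}
\begin{array}{l}
\text{all $\eps_{ij}<0$ and $U$ is concave, or}\\
\text{all $\eps_{ij}>0$ and $U$ is convex.}
\end{array}
\label{eq:sign}
\end{equation}
In the first case a pulse lowers $V$ and $f$ is nonincreasing. In the second it raises $V$ and $f$ is nondecreasing. In both, \textit{adding pulses to the potential never decreases $f$.}

Let $x=(x_1,\ldots,x_N)$ be one round of firing times. The \textit{run} of oscillator $i$ starts from reset at time $x_i$, with a pulse $\eps_{ij}$ due at time $x_j+\tau$ for each $j\in\Pre(i)$. It ends when the threshold is reached, at a time $F_i(x)$. We call $x$ \textit{admissible} if, in every run, all these pulses arrive strictly after the start and strictly before the end. As long as the rounds $x^n:=F^n(x)$ are admissible, each oscillator receives exactly the pulses assumed in its runs, so the $x^n$ are the successive firing times of the network. Adding a number $c$ to all components preserves admissibility, and $F(x+c)=F(x)+c$.

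Admissibility is an open condition. Indeed, a run consists of finitely many drifts and jumps, each continuous in the data, and the conditions are strict inequalities. If a small perturbation separates simultaneous pulses, their jumps keep the same sum. Because they have one sign, the intermediate potentials lie, up to a small error, between the values before and after the joint jump. For the same reasons, admissibility survives small changes of the couplings, and $F$ is jointly continuous in $x$ and the couplings.

A \textit{firing pattern} of period $T$ is an admissible $p$ with
\begin{equation}
F(p)=p+T .
\label{eq:pattern}
\end{equation}
This includes the patterns analyzed in Ref.~\cite{denker}, Eqs.~(10)--(12), in which all oscillators fire, then receive their inputs below threshold, and then drift to the next firing. With $\|x\|:=\max_i|x_i|$, the theorem reads as follows.

\textit{Assume (\ref{eq:sign}). For all admissible $x,y$ and every $i$,}
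\begin{equation}
\min_j\,(x_j-y_j)\le F_i(x)-F_i(y)\le\max_j\,(x_j-y_j).
\label{eq:main}
\end{equation}
\textit{Every firing pattern $p$ is stable: there is an $r>0$ such that, if $\|x-p\|<r$, all rounds $x^n$ are admissible and $\|x^n-p-nT\|$ is nonincreasing in $n$.}

To prove this, fix $i$ and measure the progress of its run by
\begin{equation}
w:=V_i-(\text{sum of the pulses received so far}).
\end{equation}
This quantity has no jumps. It increases at the rate $f(V_i)>0$ from $0$ to $\ell:=1-\sum_{j\in\Pre(i)}\eps_{ij}$, and $\ell$ is the same for all admissible rounds. Let $t_x(w)$ be the time at which the run determined by $x$ reaches $w$, and let $A_x(w)$ be the set of senders $j$ with $x_j+\tau\le t_x(w)$. Then $t_x$ is continuous on $[0,\ell]$, and except at finitely many points
\begin{equation}
\frac{\mathrm{d}t_x}{\mathrm{d}w}=\frac{1}{f\big(w+\sum_{j\in A_x(w)}\eps_{ij}\big)} .
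\label{eq:pace}
\end{equation}
By (\ref{eq:sign}), the right-hand side does not increase when the set $A_x(w)$ is enlarged.

Put $d:=\max_j(x_j-y_j)$ and consider the lag $L:=t_x-t_y$. It starts at $L(0)=x_i-y_i\le d$. Wherever $L(w)>d$, each $j\in A_y(w)$ satisfies
\begin{equation}
x_j+\tau\le y_j+\tau+d\le t_y(w)+d<t_x(w).
\end{equation}
Thus $A_x(w)\supseteq A_y(w)$, and (\ref{eq:pace}) gives $L'(w)\le0$. A continuous function that starts at or below $d$, and is nonincreasing wherever it is above $d$, never exceeds $d$. Hence $F_i(x)-F_i(y)=L(\ell)\le d$. Exchanging $x$ and $y$ gives the other half of (\ref{eq:main}).

Now choose $r$ so that the ball $\|x-p\|<r$ is admissible. If $\|x^n-p-nT\|<r$, then $x^n$ is admissible, and (\ref{eq:main}) with $y=p+nT$ gives
\begin{equation}
\|x^{n+1}-p-(n+1)T\|\le\|x^n-p-nT\| .
\label{eq:stable}
\end{equation}
Induction on $n$ completes the proof.

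To recover the formulation of Ref.~\cite{denker}, note that advancing a phase by $\delta_i$ makes the oscillator fire earlier by $\delta_i$. So $\delta(0)=p-x$ and $\delta(T)=F(p)-F(x)$, and (\ref{eq:stable}) is the inequality
\begin{equation}
\max_i|\delta_i(T)|\le\max_i|\delta_i(0)|,
\end{equation}
now without a first-order approximation. If the $p_i$ are distinct, as assumed there, $F$ is differentiable at $p$ and its Jacobian is the stability matrix $M$. Setting $y=p$ and $x=p+hv$ in (\ref{eq:main}) and letting $h\downarrow0$ gives $\min_jv_j\le(Mv)_i\le\max_jv_j$ for every $v$. Unit vectors and constant vectors then yield $M_{ij}\ge0$ and $\sum_jM_{ij}=1$, without any entry having been computed.

The radius $r$ is limited only by admissibility. For example, let the coupling be inhibitory, $\tau\le1/2$, and $U$ unbounded below, as in the simulations of Ref.~\cite{denker}. Every run then lasts at least one time unit, so $x$ is admissible whenever its extent
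\begin{equation}
\Delta(x):=\max_ix_i-\min_ix_i
\end{equation}
is less than $\tau$. For a pattern with $\Delta(p)<\tau$ we may therefore take $r=(\tau-\Delta(p))/2$, whatever the size of the network. The order-preserving condition of Ref.~\cite{denker}, Eq.~(13), allows at most $\Delta(p)/(2N-2)$.

The comparison also shows how patterns arise from synchrony. For this purpose assume that $U'$ is strictly monotone and that the network has a \textit{root}, an oscillator from which all others can be reached along directed links. Let $\hat\eps_{ij}$ be couplings that satisfy (\ref{eq:sign}) and have the same sum for every $i$. Suppose that the synchronous round $x=0$ is admissible for them, so that it is a pattern. \textit{For each sufficiently small $\rho>0$, and all couplings on the same links that are close enough to $\hat\eps_{ij}$, there is a pattern $p$ with $\Delta(p)\le2\rho$. If $\Delta(x)\le\rho$, then $x^n-nT$ converges to a time shift of $p$.}

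We first show that $F_i(x)-F_i(y)=d$ forces $x_j-y_j=d$ for $j=i$ and for all $j\in\Pre(i)$. After shifting $y$ we may assume $d=0$. Then $x\le y$ componentwise, $L\le0$, and the two runs end together. If some sender $j$ has $x_j<y_j$, take one with the largest $y_j$ and put $\theta=y_j+\tau$. After time $\theta$ the runs receive the same pulses at the same times. Drifts and jumps are invertible, so the runs agree after $\theta$ and pass the same point $w_*$ at time $\theta$. Just below $w_*$, the set $A_x$ contains $A_y$ and also $j\notin A_y$. Hence $L'<0$ there, which contradicts $L\le0$ and $L(w_*)=0$. So all arrival times coincide, and following the runs back to their start gives $x_i=y_i$.

Next let $x$ and $y$ have admissible iterates. If $\Delta(x^N-y^N)=\Delta(x-y)$, then by (\ref{eq:main}) the largest and the smallest component of $x^n-y^n$ are constant for $0\le n\le N$. Take an oscillator that attains the maximum at $n=N$ and apply the last paragraph $N$ times. Every oscillator from which it can be reached, in particular the root, attains the maximum at $n=0$. Likewise the root attains the minimum. Therefore
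\begin{equation}
\Delta(x^N-y^N)<\Delta(x-y)\quad\text{unless }\Delta(x-y)=0 .
\label{eq:strict}
\end{equation}

Now identify rounds that differ by a time shift, so that $\Delta$ is a norm and $K=\{\Delta\le\rho\}$ is compact. Take $\rho$ so small that $\{\Delta\le2\rho\}$ is admissible for all couplings near $\hat\eps_{ij}$. In the homogeneous network, comparison with $y=0$ shows that $F$ maps $K$ into $K$ and $F^N$ maps $K$ into its interior. By compactness and continuity, for nearby couplings we still have $F^N(K)\subseteq K$, and $\Omega=K\cup F(K)\cup\cdots\cup F^{N-1}(K)$ lies in $\{\Delta\le2\rho\}$. Thus $\Omega$ is compact, admissible and mapped into itself by $F$. Let $p$ minimize $\Delta(F(x)-x)$ on $\Omega$. The minimum is zero, since otherwise $F^N(p)$ would give a smaller value by (\ref{eq:strict}). So $p$ is a pattern.

For $x\in K$, the numbers $\Delta(x^n-p)$ decrease to a limit. Any accumulation point $z$ of the orbit has both $\Delta(z-p)$ and $\Delta(F^N(z)-p)$ equal to this limit, which is therefore zero by (\ref{eq:strict}). Finally, the largest and smallest components of $x^n-nT-p$ are monotone in $n$ by (\ref{eq:main}), so they converge to a common value. This proves the claim.

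Conversely, prescribe any $p$ with $0<p_j+\tau-p_i<1$ on all links. Take couplings that satisfy (\ref{eq:sign}) and multiply row $i$ by a small factor $\lambda_i\ge0$. Then $p$ is admissible, and $F_i(p)-p_i$ is a continuous function of $\lambda_i$ alone. It equals $1$ at $\lambda_i=0$. For $\lambda_i>0$ it is larger under inhibition and smaller under excitation. For any $T$ close enough to $1$ on the corresponding side, the intermediate value theorem thus gives $\lambda_i>0$ that solve (\ref{eq:pattern}). The resulting pattern is stable by the theorem. A general solution of the design problem is given in Ref.~\cite{mt06}.

In summary, under concave inhibition or convex excitation, firing patterns are stable for one reason. A run that lags by more than the largest initial delay has already received every pulse that the other run had at the same point, and so it cannot fall further behind. The proof of (\ref{eq:main}) concerns one oscillator at a time, so it applies unchanged to individual functions $U_i$ and delays $\tau_{ij}$. It does not cover couplings of mixed sign or firing triggered directly by a pulse. We also make no claim about the transition to asynchrony observed at strong disorder in Ref.~\cite{denker}.

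The closest earlier argument, and the shortest we know, is that of Ref.~\cite{jmt}. It pairs the events of two trajectories, tracks phase differences corrected for the shifts of the event times, and applies the mean value theorem to each jump to obtain a weighted average. A margin between events then keeps their order fixed. The conclusion that the extreme perturbations cannot grow is found there, as is convergence in strongly connected networks (see also Refs.~\cite{tw,mt10}). Our contribution is the use of $w$ as the independent variable, which replaces these steps by the single comparison (\ref{eq:pace}). The general tools are classical. Subtracting the accumulated input is a standard device for driven differential equations \cite{sussmann}, and the bound on $L$ is an elementary differential inequality \cite{walter}. Inequality (\ref{eq:main}) is the characteristic property of order-preserving maps that commute with shifts \cite{ct}, and the minimization on $\Omega$ is the usual proof of Edelstein's fixed point theorem \cite{edelstein}.

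\begin{thebibliography}{99}

\bibitem{ms} R.~E. Mirollo and S.~H. Strogatz, SIAM J. Appl. Math. \textbf{50}, 1645 (1990); U.~Ernst, K.~Pawelzik, and T.~Geisel, Phys. Rev. Lett. \textbf{74}, 1570 (1995).

\bibitem{twg} M.~Timme, F.~Wolf, and T.~Geisel, Phys. Rev. Lett. \textbf{89}, 258701 (2002).

\bibitem{tw} M.~Timme and F.~Wolf, Nonlinearity \textbf{21}, 1579 (2008).

\bibitem{denker} M.~Denker, M.~Timme, M.~Diesmann, F.~Wolf, and T.~Geisel, Phys. Rev. Lett. \textbf{92}, 074103 (2004). Equation numbers refer to arXiv:cond-mat/0309103. We use the jump rule as written in Eq.~(12) there.

\bibitem{jmt} S.~Jahnke, R.-M. Memmesheimer, and M.~Timme, Phys. Rev. Lett. \textbf{100}, 048102 (2008); arXiv:0705.3214.

\bibitem{mt10} R.-M. Memmesheimer and M.~Timme, Discrete Contin. Dyn. Syst. \textbf{28}, 1555 (2010).

\bibitem{mt06} R.-M. Memmesheimer and M.~Timme, Phys. Rev. Lett. \textbf{97}, 188101 (2006); Physica D \textbf{224}, 182 (2006).

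\bibitem{sussmann} H.~J. Sussmann, Ann. Probab. \textbf{6}, 19 (1978).

\bibitem{walter} W.~Walter, \textit{Differential and Integral Inequalities} (Springer, Berlin, 1970).

\bibitem{ct} M.~G. Crandall and L.~Tartar, Proc. Amer. Math. Soc. \textbf{78}, 385 (1980).

\bibitem{edelstein} M.~Edelstein, J. London Math. Soc. \textbf{37}, 74 (1962).

\end{thebibliography}

\end{document}
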